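\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\bP{\mathbf{P}}
\def\A{\mathbf{A}}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\s{\mathbf{s}}
\def\w{\mathbf{w}}
\def\bc{\mathbf{c}}
\def\inte{{\rm int}\,}
\def\const{{\rm const}}

\begin{document}

\title[Exact $L^p$-norms on non-homogeneous cones]
{Exact $L^p$-norms and log-barriers on non-homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replacing suprema with $L^p$-norms attaches to a conic program and to its dual
the universal barriers of the cone and of the dual cone. If the cone is homogeneous
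then, up to additive constants, these two barriers are conjugate, they solve the
Monge--Amp\`ere equation, and the $L^p$-norm approximation of the conjugate is exact
for every $p\geq1$. We show that these properties do not force homogeneity. In every
dimension $n\geq10$ we construct an indecomposable spectrahedral cone that has all of
them, although the orbits of its automorphism group have codimension at least
$\lfloor n/5\rfloor-1$. For $n\geq20$ there is a continuum of such cones. Their
universal, entropic and canonical barriers coincide and are given in closed form.
This answers a question of Fox in the negative.
\end{abstract}

\keywords{conic optimization; universal, entropic and canonical barriers;
Laplace and Cram\'er transforms; homogeneous cones}
\subjclass{90C25 90C51 52A20 53A15}
\maketitle

\section{Introduction}

Let $\X\subset\R^n$ be a proper cone (closed, convex, pointed, with nonempty interior)
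and let $\X^*$ be its dual cone. Given $\A\in\R^{m\times n}$, $\bc\in\R^n$ and
$\y\in\R^m$, consider the pair of problems
\begin{align*}
\bP:&\quad\sup_\x\,\{\bc'\x:\ \A\x\leq\y,\ \x\in\X\},\\
\bP^*:&\quad\inf_\lambda\,\{\lambda'\y:\ \A'\lambda-\bc\in\X^*,\ \lambda\geq0\},
\end{align*}
and the {\it universal barriers} \cite{nn,guler} of the two cones,
\begin{equation}\label{univ}
\Delta(\x):=\ln\int_{\X^*}\e^{-\x'\s}\,d\s,\qquad
\Delta_*(\s):=\ln\int_{\X}\e^{-\x'\s}\,d\x .
\end{equation}
Lasserre and Zeron \cite{lz} observed that if the inner optimization in either
minimax formulation of $\bP$ is replaced with an $L^p$-norm, one arrives at the
logarithmic barrier functions (LBF)
\begin{align}
\label{psi}
\psi_p(\x)&:=\bc'\x+\frac1p\Big(-\Delta(\x)+\sum_{j=1}^m\ln(\y-\A\x)_j\Big),\\
\label{phi}
\phi_p(\lambda)&:=\lambda'\y+\frac1p\Big(\Delta_*\big(p(\A'\lambda-\bc)\big)
-\sum_{j=1}^m\ln(p\lambda_j)\Big),
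\end{align}
and they identified $p\min\phi_p$ as a Cram\'er transform.

The two approximations are made separately, and there is no reason why they should
still be dual to each other. The barrier on $\X$ that Legendre--Fenchel duality pairs
with $\Delta_*$ is the {\it entropic barrier} of Bubeck and Eldan \cite{be},
\begin{equation}\label{entropic}
E(\x):=\sup_{\s\in\inte\X^*}\{-\x'\s-\Delta_*(\s)\},
\end{equation}
which is the Cram\'er transform of the Lebesgue measure on $\X$. This supremum can in
turn be replaced with an $L^p$-norm. Using the measure $\e^{\Delta_*(\s)}d\s$, which is
invariant under the linear automorphisms of $\X^*$, one obtains
\begin{equation}\label{Ep}
E_p(\x):=\frac1p\ln\int_{\X^*}\e^{-p(\x'\s+\Delta_*(\s))}\,\e^{\Delta_*(\s)}\,d\s,
\qquad p\geq1 .
\end{equation}
Then $E_1=\Delta$, and $E_p\to E$ as $p\to\infty$. So the universal and entropic
barriers are the two ends of one scale of $L^p$-norms. We call $\X$ {\it exact} if
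$E_p-\Delta$ is constant on $\inte\X$ for every real $p\geq1$.

A third barrier is available on every proper cone. The {\it canonical barrier} of
Hildebrand \cite{hildebrand} and Fox \cite{fox} is the Cheng--Yau potential, that is,
the unique smooth convex function $F$ on $\inte\X$ with a complete Hessian metric and
\begin{equation}\label{MA}
\det\nabla^2F=\e^{2F},\qquad F\to+\infty\ \mbox{ at }\partial\X;
\end{equation}
see \cite[Theorem 1.3]{fox}. Its level sets are the hyperbolic affine spheres
asymptotic to $\partial\X$.

A linear automorphism $T$ of $\X$ changes each of $\Delta$, $E_p$, $E$ and $F$ by the
same constant $-\ln|\det T|$. Hence if $\X$ is {\it homogeneous}, i.e., if its
automorphisms act transitively on $\inte\X$, then $\X$ is exact and the three barriers
agree up to constants. These facts go back to Vinberg \cite{vinberg} and Gindikin
\cite{gindikin}, and in optimization to G\"uler \cite{guler}. Fox
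\cite[Section 4]{fox} asked about the converse:
\begin{center}
{\it if $F-\Delta$ is constant, must $\X$ be homogeneous?}
\end{center}
One may ask the same when $E-\Delta$ is constant, which means that Vinberg's duality
maps $-\nabla\Delta$ and $-\nabla\Delta_*$ are inverse to each other. Bubeck and Eldan
\cite[Section 2.1]{be} also point out that the relations among the three barriers are
not understood beyond the homogeneous case.

Earlier results point towards rigidity. Truong and Tun\c{c}el \cite{tt} showed by
numerical integration that the duality map is not an involution on certain self-dual
cones. By Klartag \cite[Remark 3.4]{klartag}, $E-\Delta$ is not constant when $\X$ has
a smooth, positively curved base other than an ellipsoid. For powers of hyperbolic
polynomials, Wei \cite{wei} recently showed that Laplace transform formulas of a
related kind force a Jordan algebra structure.

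\smallskip
{\bf Contribution.} We answer both questions in the negative. In fact, even exactness
of both $\X$ and $\X^*$ does not imply homogeneity.

$\bullet$ To every nonzero proper subspace of $\C^k$ we attach spectrahedral cones
whose duals are of the same type, and we compute all their $L^p$-norms (\ref{Ep}).
Theorem \ref{th-exact} states that these cones are exact. Their universal, entropic
and canonical barriers therefore coincide, and they are logarithms of explicit
algebraic functions.

$\bullet$ Theorem \ref{th-main} states that for subspaces in general position these
cones are indecomposable and far from homogeneous. They exist in every dimension
$n\geq10$, the codimension of their orbits grows linearly with $n$, and for $n\geq20$
they have continuous moduli. The smallest one is the closure of
\begin{equation}\label{ten}
\Big\{(H,\theta):\ H\succ0,\ \ |\theta|<H_{22}-\frac{|H_{12}|^2}{H_{11}}\Big\}
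\subset\R^{10},
\end{equation}
where $H$ is a $3\times3$ complex Hermitian matrix and $\theta\in\R$. We do not know
whether examples exist in dimensions $3$ to $9$.

$\bullet$ Proposition \ref{prop-gap} gives the consequence for optimization. Over these
cones the two LBFs (\ref{psi})--(\ref{phi}) generate a single primal--dual central
path, and the gap between their optimal values does not depend on $(\A,\bc,\y)$, just
as in linear and semidefinite programming.

Our cones are built from an orthant by two quadratic extensions, one on the primal
side and one on the dual side. Such extensions, and the Gaussian integrals that go with
them, are classical tools for homogeneous cones \cite{vinberg,gindikin,gt}. They have
also given gamma-type integrals on non-homogeneous cones, in the work of Letac and
Massam \cite{lm} on chordal graphs and of Ishi \cite{ishi}. There the function raised to
a variable power is of determinantal type, and in general it is not a power of
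$\e^{\Delta}$. The new point here is a cancellation. Each of our two extensions produces
a determinant that would by itself destroy exactness. When the two extensions come from
mutually annihilating subspaces, the Laplace transform turns one determinant into the
other, and both disappear.

\section{Main result}

Throughout, ``$\const$'' denotes a quantity that does not depend on the point of the
cone. It may depend on the cone and on exponents such as $p$.

\subsection{Some preliminary results}

We use the following standard facts; see \cite[Chapter I]{fk} and
\cite[Section 2]{klartag}. The function $\Delta_*$ is smooth on $\inte\X^*$, has a
positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
$\Delta_*(\theta\s)=\Delta_*(\s)-n\ln\theta$ for $\theta>0$. The map $-\nabla\Delta_*$
is a diffeomorphism from $\inte\X^*$ onto $\inte\X$. A positive multiple of $\Delta_*$
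is a self-concordant barrier \cite{nn,guler}, so its Hessian metric is complete. The
same statements hold for $\Delta$.

Let $\x\mapsto\s(\x)$ be the inverse of $-\nabla\Delta_*$. Then $\s(\x)$ is the unique
maximizer in (\ref{entropic}) and $\x'\s(\x)=n$. Thus $\nabla E(\x)=-\s(\x)$ and
\begin{equation}\label{legendre}
E(\x)=-n-\Delta_*(\s(\x)),\qquad
\nabla^2E(\x)=\big[\nabla^2\Delta_*(\s(\x))\big]^{-1}.
\end{equation}

\begin{lemma}\label{lem-three}
If $\X$ is exact, then $E-\Delta$ and $F-\Delta$ are constant.
\end{lemma}

\begin{proof}
Fix $\x\in\inte\X$. The convex function $\s\mapsto\x'\s+\Delta_*(\s)$ has a
nondegenerate minimum $-E(\x)$ at $\s(\x)$. Outside a small ball around $\s(\x)$ it
exceeds this minimum by some $\delta>0$, so that region contributes at most
$\e^{(p-1)(E(\x)-\delta)}\e^{\Delta(\x)}$ to the integral in (\ref{Ep}). Laplace's method
on the ball then gives, as $p\to\infty$,
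\[\e^{pE_p(\x)}\sim\Big(\frac{2\pi}p\Big)^{n/2}\e^{pE(\x)}R(\x),\qquad
R(\x):=\frac{\e^{\Delta_*(\s(\x))}}{\sqrt{\det\nabla^2\Delta_*(\s(\x))}}.\]
Divide this relation by the same one at another point $\x_0$. By exactness,
\[\exp\Big(p\big[(\Delta-E)(\x)-(\Delta-E)(\x_0)\big]\Big)\longrightarrow
\frac{R(\x)}{R(\x_0)}\in(0,\infty).\]
Hence the bracket vanishes and the limit is $1$. So $\Delta-E$ and $R$ are constant,
and (\ref{legendre}) yields
\[\det\nabla^2\Delta(\x)=\det\nabla^2E(\x)=R^2\,\e^{-2\Delta_*(\s(\x))}
=\const\cdot\e^{2\Delta(\x)}.\]
After adding a constant, $\Delta$ solves (\ref{MA}), and so equals $F$ by uniqueness.
\end{proof}

We next isolate the cancellation mentioned in the introduction. On $\C^k$ we use the
real inner product $\langle\xi,\eta\rangle:={\rm Re}\sum_i\xi_i\bar\eta_i$. For a complex
subspace $S\subset\C^k$ and $v\in\R^k$, let $M_S(v)$ be the Hermitian operator on $S$
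defined by
\[\langle M_S(v)\xi,\xi\rangle=\sum_{i=1}^kv_i|\xi_i|^2,\qquad\xi\in S,\]
and let $h_S(v)$ be its complex determinant. Its real determinant is $h_S(v)^2$, and
\begin{equation}\label{gauss}
\int_S\e^{-\langle M_S(v)\xi,\xi\rangle}\,d\xi=\frac{\pi^{\dim_\C S}}{h_S(v)}
\qquad\mbox{if }v>0 .
\end{equation}

\begin{lemma}\label{lem-det}
Let $U\subset\C^k$ be a complex subspace of dimension $d$, and let
\begin{equation}\label{defW}
W:=\Big\{\eta\in\C^k:\ \sum_i\xi_i\eta_i=0\ \mbox{ for all }\xi\in U\Big\}.
\end{equation}
Then for all $u\in\R^k$ with $u>0$, and all $\sigma\geq0$,
\[\int_{\R^k_+}\e^{-u'v}\,h_U(v)\prod_iv_i^{\sigma}\,dv
=\Gamma(\sigma+1)^k(\sigma+1)^d\;h_W(u)\prod_iu_i^{-\sigma-2}.\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $h_U$ is a linear combination of square-free monomials of
degree $d$. Integrating them one at a time, the integral equals
\[\Gamma(\sigma+1)^k(\sigma+1)^d\;h_U(1/u_1,\ldots,1/u_k)\prod_iu_i^{-\sigma-1}.\]
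Write $D={\rm diag}(u)$ in an orthonormal basis adapted to $\C^k=U\oplus U^\perp$.
By Jacobi's identity, the principal minor of $D^{-1}$ on $U$ equals the principal minor
of $D$ on $U^\perp$ divided by $\det D$. That is,
$h_U(1/u_1,\ldots,1/u_k)=h_{U^\perp}(u)/\prod_iu_i$. Finally $W$ is the complex conjugate
of $U^\perp$, so $h_{U^\perp}=h_W$.
\end{proof}

\subsection{The primal and dual cones}

Fix integers $k\geq2$, $1\leq d\leq k-1$ and $\ell\geq0$, and a complex subspace
$U\subset\C^k$ of dimension $d$. Let $W$ be as in (\ref{defW}), and let
\[Z:=\Big\{z\in\C^k:\ \sum_iz_i=0\Big\}\times\R^\ell,\qquad N:=\dim_\R Z=2k-2+\ell,\]
with its natural Euclidean structure. For $\xi\in U$ and $\eta\in W$, the vector
$\xi\circ\eta:=((\xi_i\eta_i)_i,0)$ belongs to $Z$. The real vector space
\[V:=\R\times\R^k\times\R\times U\times W\times Z\]
has dimension $n=5k+\ell$. We write primal and dual points of $V$ as
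\[\x=(r,u,t,a,b,z),\qquad\s=(\rho,v,\tau,\alpha,\beta,\zeta),\]
and identify $V$ with $\R^n$ by means of the inner product
\[\x'\s:=r\rho+u'v+t\tau+2\langle a,\alpha\rangle+2\langle b,\beta\rangle
+2\langle z,\zeta\rangle .\]
For $r,\tau>0$, $\eta\in W$ and $\xi\in U$, put
\begin{align*}
\hat u_i&:=u_i-\frac{|a_i|^2}{r},&
f_\x(\eta)&:=t+2\langle b,\eta\rangle+\sum_iu_i|\eta_i|^2-\frac{|z+a\circ\eta|^2}{r},\\
\hat v_i&:=v_i-\frac{|\beta_i|^2}{\tau},&
g_\s(\xi)&:=\rho+2\langle\alpha,\xi\rangle+\sum_iv_i|\xi_i|^2
-\frac{|\zeta+\xi\circ\beta|^2}{\tau}.
\end{align*}
The quadratic parts of $f_\x$ and $g_\s$ are $\sum_i\hat u_i|\eta_i|^2$ and
$\sum_i\hat v_i|\xi_i|^2$. So when $\hat u>0$ and $\hat v>0$ there are unique
$\eta^0\in W$, $\xi^0\in U$ and $\hat t,\hat\rho\in\R$ such that
\begin{equation}\label{squares}
f_\x(\eta)=\hat t+\sum_i\hat u_i|\eta_i-\eta_i^0|^2,\qquad
g_\s(\xi)=\hat\rho+\sum_i\hat v_i|\xi_i-\xi_i^0|^2 .
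\end{equation}
Explicitly, if $\hat b\in W$ is defined by
$\langle\hat b,\eta\rangle=\langle b,\eta\rangle-\langle z,a\circ\eta\rangle/r$ for all
$\eta\in W$, then
\begin{equation}\label{that}
\hat t=t-\frac{|z|^2}{r}-\langle M_W(\hat u)^{-1}\hat b,\hat b\rangle .
\end{equation}
Define the nonempty open sets
\begin{equation}\label{cones}
K:=\{\x:\ r>0,\ \hat u>0,\ \hat t>0\},\qquad
C:=\{\s:\ \tau>0,\ \hat v>0,\ \hat\rho>0\},
\end{equation}
and let $\X(U,\ell)$ be the closure of $K$. The construction is symmetric. Exchanging
$U$ with $W$, and $(r,u,t,a,b,z)$ with $(\tau,v,\rho,\beta,\alpha,\zeta)$, preserves
$\x'\s$ and exchanges $K$ with $C$.

A point $\x$ lies in $K$ if and only if the $k$ Hermitian matrices
\begin{equation}\label{lmi1}
\begin{pmatrix}r&a_i\\ \bar a_i&u_i\end{pmatrix},\qquad i=1,\ldots,k,
\end{equation}
and the quadratic form in $(\theta,\eta,\omega)\in\R\times W\times Z$ given by
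\begin{equation}\label{lmi2}
t\theta^2+2\theta\langle b,\eta\rangle+\sum_iu_i|\eta_i|^2
+2\langle\omega,\theta z+a\circ\eta\rangle+r|\omega|^2
\end{equation}
are all positive definite. Indeed, for $r>0$ the minimum of (\ref{lmi2}) over $\omega$ is
$\theta^2f_\x(\eta/\theta)$ if $\theta\neq0$, and $\sum_i\hat u_i|\eta_i|^2$ if
$\theta=0$. As (\ref{lmi1})--(\ref{lmi2}) are linear in $\x$, the set $K$ is a convex
cone, and $\X(U,\ell)$ is the spectrahedral cone on which (\ref{lmi1})--(\ref{lmi2}) are
positive semidefinite. By symmetry, $C$ is also a convex cone with spectrahedral closure.

\begin{lemma}\label{lem-pair}
If $r>0$ and $\tau>0$, then
\begin{equation}\label{pair}
\x'\s=\tau f_\x(\beta/\tau)+r\,g_\s(a/r)+\hat u'\hat v
+\frac{|\tau z+r\zeta+a\circ\beta|^2}{r\tau}.
\end{equation}
In particular $\x'\s>0$ for all $\x\in K$ and $\s\in C$.
\end{lemma}

\begin{proof}
With $\omega:=a\circ\beta$, the definitions give
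\begin{align*}
\tau f_\x(\beta/\tau)&=t\tau+2\langle b,\beta\rangle+\frac1\tau\sum_iu_i|\beta_i|^2
-\frac{|\tau z+\omega|^2}{r\tau},\\
r\,g_\s(a/r)&=r\rho+2\langle a,\alpha\rangle+\frac1r\sum_iv_i|a_i|^2
-\frac{|r\zeta+\omega|^2}{r\tau},\\
\hat u'\hat v&=u'v-\frac1\tau\sum_iu_i|\beta_i|^2-\frac1r\sum_iv_i|a_i|^2
+\frac{|\omega|^2}{r\tau}.
\end{align*}
Add these three lines and use
\[|\tau z+r\zeta+\omega|^2-|\tau z+\omega|^2-|r\zeta+\omega|^2+|\omega|^2
=2r\tau\langle z,\zeta\rangle.\qedhere\]
\end{proof}

\subsection{$L^p$-norms on the two cones}

Introduce the exponents
\[n_1:=1+d+\frac N2,\qquad n_2:=1+(k-d)+\frac N2 .\]
They satisfy $n_1+2k+n_2=n$, and $2n_1$, $2n_2$ are integers not smaller than $6$.

\begin{prop}\label{prop-int}
For all $\sigma,\sigma_1,\sigma_2\geq0$ and $\x\in K$,
\begin{equation}\label{gamma}
\int_C\e^{-\x'\s}\;\hat\rho^{\,\sigma_1}\,\tau^{\sigma_2}\prod_i\hat v_i^{\,\sigma}\,d\s
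=\const\cdot r^{-\sigma_1-n_1}\;\hat t^{\,-\sigma_2-n_2}\prod_i\hat u_i^{\,-\sigma-2},
\end{equation}
with a finite positive constant.
\end{prop}

\begin{proof}
On $C$ we use the coordinates
\begin{equation}\label{coord}
(\tau,\beta,\zeta,\hat v,\xi^0,\hat\rho)\in
(0,\infty)\times W\times Z\times(0,\infty)^k\times U\times(0,\infty).
\end{equation}
Comparing (\ref{squares}) with the definition of $g_\s$, one recovers $\s$ from
\begin{align*}
v&=\hat v+(\mbox{a function of }\tau,\beta),\\
\alpha&=-M_U(\hat v)\,\xi^0+(\mbox{a function of }\tau,\beta,\zeta),\\
\rho&=\hat\rho+(\mbox{a function of }\tau,\zeta,\hat v,\xi^0).
\end{align*}
This is a triangular diffeomorphism from the product (\ref{coord}) onto $C$, with
Jacobian $\const\cdot h_U(\hat v)^2$. By (\ref{squares}) and (\ref{pair}),
\begin{equation}\label{split}
\begin{split}
\x'\s={}&r\hat\rho+\hat u'\hat v+\hat t\,\tau
+r\sum_i\hat v_i\Big|\xi_i^0-\frac{a_i}r\Big|^2\\
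&+\frac r\tau\Big|\zeta+\frac{\tau z+a\circ\beta}{r}\Big|^2
+\frac1\tau\sum_i\hat u_i|\beta_i-\tau\eta_i^0|^2,
\end{split}
\end{equation}
where $\eta^0$ depends only on $\x$. The integrand is nonnegative, so we may integrate
in any order. We start with $\xi^0$, then $\zeta$, then $\beta$. By (\ref{gauss}), these
three Gaussian integrals give the factors
\[\frac{\pi^d}{r^d\,h_U(\hat v)},\qquad\Big(\frac{\pi\tau}{r}\Big)^{N/2},\qquad
\frac{(\pi\tau)^{k-d}}{h_W(\hat u)} .\]
The left side of (\ref{gamma}) is therefore a constant multiple of
\begin{multline*}
r^{1-n_1}\int_0^\infty\hat\rho^{\,\sigma_1}\e^{-r\hat\rho}\,d\hat\rho\ \cdot
\int_0^\infty\tau^{\sigma_2+n_2-1}\e^{-\hat t\tau}\,d\tau\\
\cdot\ \frac1{h_W(\hat u)}\int_{\R^k_+}\e^{-\hat u'\hat v}\,h_U(\hat v)
\prod_i\hat v_i^{\,\sigma}\,d\hat v .
\end{multline*}
The first line is $\const\cdot r^{-\sigma_1-n_1}\hat t^{\,-\sigma_2-n_2}$. By Lemma
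\ref{lem-det} the factor $h_W(\hat u)$ cancels in the second line, which equals
$\const\cdot\prod_i\hat u_i^{\,-\sigma-2}$.
\end{proof}

\begin{theorem}\label{th-exact}
The cone $\X=\X(U,\ell)$ is proper, and $\X^*$ is the closure of $C$. Both $\X$ and
$\X^*$ are exact. On each of them the universal, entropic and canonical barriers
coincide up to additive constants, and
\begin{align}
\label{Delta}
\Delta(\x)&=-n_1\ln r-2\sum_i\ln\hat u_i-n_2\ln\hat t+\const,\\
\label{Deltastar}
\Delta_*(\s)&=-n_1\ln\hat\rho-2\sum_i\ln\hat v_i-n_2\ln\tau+\const .
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem-pair}, each of the nonempty open convex cones $K$ and $C$ lies in the
dual of the other. So their closures are proper, and $K\subset\inte C^*$. The function
$J(\x):=\int_C\e^{-\x'\s}d\s$ is finite and continuous on $\inte C^*$, and Proposition
\ref{prop-int} with $\sigma=\sigma_1=\sigma_2=0$ gives
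\begin{equation}\label{J}
J(\x)=\const\cdot r^{-n_1}\,\hat t^{\,-n_2}\prod_i\hat u_i^{\,-2},\qquad\x\in K .
\end{equation}
Suppose that a sequence in $K$ converges to a point of $\inte C^*$. Along this sequence
$J$ is bounded, and so are the positive numbers $r$, $\hat u_i\leq u_i$ and
$\hat t\leq t$. By (\ref{J}) these numbers stay away from zero, so the limit lies in
$K$. Thus $K$ is both open and closed in the connected set $\inte C^*$, and equals it.
Hence $\X=C^*$, the cone $\X^*$ is the closure of $C$, and (\ref{J}) is (\ref{Delta}).
The symmetry between $K$ and $C$ exchanges $n_1$ with $n_2$, and gives
(\ref{Deltastar}).

Now let $p\geq1$. By (\ref{Ep}) and (\ref{Deltastar}), $\e^{pE_p(\x)}$ is a constant
multiple of the integral (\ref{gamma}) at the point $p\x$, with
\[\sigma_1=(p-1)n_1,\qquad\sigma_2=(p-1)n_2,\qquad\sigma=2(p-1).\]
Since $r$, $\hat u$ and $\hat t$ are homogeneous of degree one,
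\[\e^{pE_p(\x)}=\const\cdot r^{-pn_1}\,\hat t^{\,-pn_2}\prod_i\hat u_i^{\,-2p}
=\const\cdot\e^{p\Delta(\x)} .\]
So $\X$ is exact, and by symmetry so is $\X^*$. The statement on the three barriers
follows from Lemma \ref{lem-three}.
\end{proof}

\subsection{Absence of homogeneity}

From now on $U$ is in {\it general position}, meaning that any $d$ of the coordinates
$a_1,\ldots,a_k$ are linearly independent over $\C$ as functions on $U$. Then any $d+1$
of them satisfy a linear relation on $U$. This relation is unique up to a scalar, and
none of its coefficients vanishes. Consider the quadratic forms
\[q_i(\x):=r\hat u_i=ru_i-|a_i|^2,\qquad i=1,\ldots,k.\]
They have rank $4$, so they are irreducible, and no two are proportional. We show that
they can be recognized from the cone alone.

\begin{lemma}\label{lem-iso}
Let $U,\tilde U\subset\C^k$ be $d$-dimensional subspaces in general position, and let
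$T$ be a linear isomorphism mapping $\X(U,\ell)$ onto $\X(\tilde U,\ell)$. Mark with a
tilde the objects attached to $\tilde U$.
\begin{itemize}
\item[(a)] There are a permutation $\varpi$ and numbers $\chi_i>0$ such that
$\tilde q_{\varpi(i)}\circ T=\chi_iq_i$ for all $i$.
\item[(b)] Up to a permutation of the coordinates, $\tilde U$ is the image of $U$, or of
its complex conjugate, under an invertible diagonal matrix.
\item[(c)] If $\tilde U=U$ and $\varpi$ is the identity, then $\chi_1=\cdots=\chi_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{that}) and (\ref{Delta}),
\begin{equation}\label{rational}
\e^{-2\Delta}=\const\cdot r^{2n_1-4k}\;\hat t^{\,2n_2}\prod_iq_i^4
\end{equation}
is a rational function on $V$. By (\ref{that}), for $j$ large, $\hat t$ is the quotient
of the polynomials $r^jh_W(\hat u)\,\hat t$ and $r^jh_W(\hat u)$. Evaluate them at the
point where $r=t=1$, the vectors $a,b,z$ vanish, $u_i=0$, and the other entries of $u$
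equal $1$. Both take the value $h_W(u)$. This value is positive, because $a_i$ is not
identically zero on $U$, so that the $i$th unit vector is not in $W$. As $q_i$ vanishes
at this point, it divides neither polynomial.

Hence, in the factorization of (\ref{rational}) into irreducible real polynomials, each
$q_i$ has exponent exactly $4$. The exponent of any other nonlinear factor is an integer
multiple of $2n_2\geq6$. A change of variables in (\ref{univ}) shows that
$\tilde\Delta\circ T-\Delta$ is constant, so unique factorization yields (a). The
$\chi_i$ are positive because the forms are positive inside the cones.

(b) Renumber the coordinates of $\tilde U$ so that $\varpi$ is the identity. The linear
forms on $V$ that vanish on the radical of $q_i$ make up the space
\[L_i:={\rm span}\,\{r,\,u_i,\,{\rm Re}\,a_i,\,{\rm Im}\,a_i\}.\]
Since $d\leq k-1$, the function $a_i$ is a combination of the other $a_j$, and so
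\[L_i^0:=L_i\cap\sum_{j\neq i}L_j={\rm span}\,\{r,\,{\rm Re}\,a_i,\,{\rm Im}\,a_i\}.\]
By (a), composition with $T$ maps $\tilde L_i$ onto $L_i$, and hence $\tilde L_i^0$ onto
$L_i^0$. Let $q_i(\cdot,\cdot)$ be the polar form of $q_i$. When $\x_0$ ranges over the
common kernel of $L_i^0$, the linear forms $q_i(\x_0,\cdot)$ are exactly the multiples
of $r$. Therefore $\tilde r\circ T$ is a multiple of $r$.

On the hyperplane $r=0$ we thus have $\tilde r\circ T=0$ and
$\tilde a_i\circ T=m_i(a_i)$ for some real-linear map $m_i:\C\to\C$. There (a) reads
$|m_i(a_i)|^2=\chi_i|a_i|^2$. Hence
\[m_i(a_i)=\mu_ia_i\quad\mbox{or}\quad m_i(a_i)=\mu_i\bar a_i,
\qquad\mbox{with }|\mu_i|^2=\chi_i .\]
The map $a\mapsto(m_i(a_i))_i$ sends $U$ injectively into $\tilde U$, hence onto it.

Let $I$ be a set of $d+1$ indices, and let $\sum_{i\in I}\gamma_i\tilde a_i=0$ be the
corresponding relation on $\tilde U$. Then
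\begin{equation}\label{relation}
\sum_{i\in I}\gamma_i\,m_i(a_i)=0\qquad\mbox{for all }a\in U.
\end{equation}
The complex-linear and antilinear parts of (\ref{relation}) vanish separately. If both
types of $m_i$ occurred in $I$, the linear part would be a nontrivial relation among at
most $d$ coordinates on $U$, which is impossible. Any two indices lie in a common set
$I$, so all the $m_i$ are of the same type. This proves (b).

(c) By uniqueness of the relation on $I$, (\ref{relation}) shows that
$(\gamma_i\mu_i)_{i\in I}$, or its complex conjugate, is proportional to
$(\gamma_i)_{i\in I}$. So $\chi_i=|\mu_i|^2$ is constant on each $I$, and hence does not
depend on $i$.
\end{proof}

A cone in $V$ is {\it decomposable} if it is the sum of two cones lying in complementary
nonzero subspaces. The next lemma shows that our cones are not obtained in this way from
smaller examples.

\begin{lemma}\label{lem-indec}
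If $U$ is in general position, $\X=\X(U,\ell)$ is indecomposable.
\end{lemma}

\begin{proof}
For $(a,z)\in U\times Z$, let $\x(a,z)$ be the point with these two components and with
$r=1$, $u_i=|a_i|^2$, $t=|z|^2$, $\hat b=0$. At this point the matrices (\ref{lmi1}) are
positive semidefinite of rank one, and the form (\ref{lmi2}) is
$|\omega+\theta z+a\circ\eta|^2$. So $\x(a,z)\in\X$.

This point spans an extreme ray. Indeed, let $\x(a,z)=\x_1+\x_2$ with $\x_1,\x_2\in\X$,
and let $r_1$ be the first coordinate of $\x_1$. The matrices (\ref{lmi1}) of $\x_1$ are
then $r_1$ times those of $\x(a,z)$. The form (\ref{lmi2}) of $\x_1$ is positive
semidefinite, vanishes where $\omega+\theta z+a\circ\eta=0$, and equals $r_1|\omega|^2$
where $\theta=0$ and $\eta=0$. So it is $r_1|\omega+\theta z+a\circ\eta|^2$. Since
(\ref{lmi1})--(\ref{lmi2}) determine the point, $\x_1=r_1\x(a,z)$.

Suppose that $\X$ decomposes along $V=V_1\oplus V_2$. Every extreme ray lies in $V_1$ or
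in $V_2$. The points $\x(a,z)$ form a connected set that avoids $0$, so they all lie in
the same summand, say $V_1$. As $\X\cap V_2$ is a proper cone in $V_2\neq\{0\}$, some
nonzero $\s\in\X^*$ vanishes on $V_1$. Then for all $(a,z)$,
\[0=\x(a,z)'\s=\rho+2\langle a,\alpha\rangle+2\langle z,\zeta\rangle
+\sum_iv_i|a_i|^2+2\langle z,a\circ\beta\rangle+\tau|z|^2 .\]
The six terms have different bidegrees in $(a,z)$, so each vanishes identically. Since
$v\geq0$ on $\X^*$ and no $a_i$ vanishes identically on $U$, we get $\s=0$, a
contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th-main}
For every $n\geq10$ there is an indecomposable proper cone $\X\subset\R^n$ such that:
\begin{itemize}
\item[(a)] $\X$ and $\X^*$ are spectrahedral and exact. On each of them the universal,
entropic and canonical barriers coincide up to additive constants.
\item[(b)] Every orbit in $\inte\X$ of the group of linear automorphisms of $\X$ has
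codimension at least $\lfloor n/5\rfloor-1\geq1$. In particular, $\X$ is not homogeneous.
\end{itemize}
If $n\geq20$, there is a continuum of such cones, no two of which are linearly
isomorphic.
\end{theorem}

\begin{proof}
Take $k=\lfloor n/5\rfloor$, $\ell=n-5k$ and $\X=\X(U,\ell)$, with $U$ in general
position, for instance $U=\C\,(1,\ldots,1)$. Statement (a) follows from
(\ref{lmi1})--(\ref{lmi2}) and Theorem \ref{th-exact}, and $\X$ is indecomposable by
Lemma \ref{lem-indec}.

By Lemma \ref{lem-iso}(a), the automorphisms of $\X$ permute the $k$ lines $\R q_i$.
Those that fix each line form a subgroup of finite index. By Lemma \ref{lem-iso}(c) this
subgroup leaves invariant the map
\[\x\longmapsto(q_1/q_k,\ldots,q_{k-1}/q_k)
=(\hat u_1/\hat u_k,\ldots,\hat u_{k-1}/\hat u_k).\]
This map is a submersion from $\inte\X$ to $\R^{k-1}$, as one sees by varying $u$ alone.
Every orbit lies in finitely many of its fibres, which proves (b).

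If $n\geq20$ then $k\geq4$. Take $d=2$ and
\[U=\{(\xi_1+\theta_i\xi_2)_{i=1}^k:\ \xi_1,\xi_2\in\C\},\]
where $\theta_1,\ldots,\theta_k\in\C$ are distinct, so that $U$ is in general position.
The $k$ coordinates define $k$ points of the projective line of the dual space of $U$.
Their cross-ratios are those of the $\theta_i$, and they do not change when the
coordinates are rescaled. By Lemma \ref{lem-iso}(b), the finite set formed by all these
cross-ratios and their complex conjugates depends only on the isomorphism class of $\X$.
Fix $\theta_1,\ldots,\theta_{k-1}$ and let $\theta_k$ vary. The cross-ratio of
$(\theta_1,\theta_2,\theta_3,\theta_k)$ determines $\theta_k$, so each isomorphism class
occurs for only finitely many values of $\theta_k$.
\end{proof}

\begin{ex}[The cone of dimension ten]
Let $k=2$, $d=1$, $\ell=0$ and $U=\C\,(1,1)$, so that $W=Z=\C\,(1,-1)$. Identify $a,b,z$
with their first entries, and put
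\[H:=\begin{pmatrix}r&a&z\\ \bar a&(u_1+u_2)/2&b\\ \bar z&\bar b&t/2\end{pmatrix},
\qquad\theta:=\frac{u_1-u_2}2 .\]
Let $D_1,D_2,D_3$ be the leading principal minors of $H$. Then $r=D_1$,
$\hat u_{1,2}=D_2/D_1\pm\theta$ and $\hat t=2D_3/D_2$. So $K$ is the set (\ref{ten}).
Here $n_1=n_2=3$, and up to constants the three barriers are all equal to
\[-3\ln D_1-2\ln\Big(\frac{D_2^2}{D_1^2}-\theta^2\Big)-3\ln\frac{D_3}{D_2}.\]
The function $\theta D_1/D_2$ takes every value in $(-1,1)$ on $K$, but only finitely
many values on each orbit.

The cancellation can be checked by hand in equation (\ref{MA}). At a point where
$H={\rm diag}(h_1,h_2,h_3)$, put $\delta:=h_2^2-\theta^2$. The Hessian of the barrier is
block diagonal. The block of $(h_1,h_2,h_3,\theta)$ has determinant
$\const\cdot(h_1h_3\delta)^{-2}$. The blocks of $H_{12}$, $H_{13}$ and $H_{23}$ are the
$2\times2$ identity matrix multiplied by
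\[\frac{8h_2}{h_1\delta},\qquad\frac6{h_1h_3},\qquad\frac6{h_2h_3},\]
respectively. The two factors $h_2$ cancel, and the Hessian determinant is
$\const\cdot(h_1h_3)^{-6}\delta^{-4}=\const\cdot\e^{2\Delta}$, as it should be.
\end{ex}

\begin{rem}
The case $p=2$ has a meaning in complex analysis. The Bergman kernel of the tube
$\R^n+i\,\inte\X$, on the diagonal, is a constant multiple of $\e^{2E_2}$ evaluated at
the imaginary part \cite[Chapter IX]{fk}. For an exact cone this is
$\const\cdot\e^{2F}$, so by (\ref{MA}) the Bergman metric of the tube is Einstein. Fox's
question is thus a real counterpart of Yau's question \cite{yau} whether a domain with a
complete Einstein Bergman metric is homogeneous. For the latter, a counterexample in
$\C^4$ has already been proposed by Bakkacha, as reported in \cite{hext}. We are not
aware of any earlier counterexample to the question for convex cones.
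\end{rem}

\subsection{An explicit primal--dual pair of barriers}

We return to the problems $\bP$ and $\bP^*$ over an arbitrary proper cone. Call the data
$(\A,\bc,\y)$ {\it strictly feasible} if $\A\x<\y$ for some $\x\in\inte\X$, and
$\A'\lambda-\bc\in\inte\X^*$ for some $\lambda>0$.

\begin{prop}\label{prop-gap}
Let $\psi_p$ and $\phi_p$ be as in (\ref{psi})--(\ref{phi}). If $\Delta-E$ equals a
constant $\kappa$, then for all strictly feasible data and all $p>0$,
\[\min_\lambda\phi_p(\lambda)-\max_\x\psi_p(\x)=\frac{m+\kappa}{p},\]
and the optimizers $\x_p$ and $\lambda_p$ satisfy
\begin{equation}\label{central}
p\,(\A'\lambda_p-\bc)=-\nabla\Delta(\x_p),\qquad
p\,(\lambda_p)_j\,(\y-\A\x_p)_j=1\quad\mbox{for all }j .
\end{equation}
Conversely, if for $m=p=1$ the gap $\min\phi_p-\max\psi_p$ is the same for all strictly
feasible data, then $\Delta-E$ is constant.
\end{prop}

\begin{proof}
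Put $\w:=\y-\A\x$ and $\s:=p(\A'\lambda-\bc)$. Then
\begin{equation}\label{gap}
p\big(\phi_p(\lambda)-\psi_p(\x)\big)=\big[\x'\s+\Delta(\x)+\Delta_*(\s)\big]
+\sum_{j=1}^m\big[p\lambda_j\w_j-\ln(p\lambda_j\w_j)\big].
\end{equation}
Suppose that $\Delta-E=\kappa$. By (\ref{entropic}) the first bracket is at least
$\kappa$, with equality exactly when $\s=-\nabla\Delta(\x)$. Each of the other brackets
is at least $1$, with equality exactly when $p\lambda_j\w_j=1$.

Fixing a strictly feasible $\lambda$ in (\ref{gap}) shows that $\psi_p$ has compact
superlevel sets, so it has a maximizer $\x_p$, which is unique by strict concavity.
Define $\lambda_p$ by the second equation in (\ref{central}). Then
$\nabla\psi_p(\x_p)=0$ is the first equation. Hence $\lambda_p$ is strictly feasible,
and (\ref{gap}) attains its lower bound $m+\kappa$ at $(\x_p,\lambda_p)$. So $\lambda_p$
is the minimizer of $\phi_p$.

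For the converse take $\bc=0$, $\y=1$ and $\A=\s'$, with $\s\in\inte\X^*$. Logarithmic
homogeneity gives $\min\phi_1=\Delta_*(\s)+\const$, and
\[\max\psi_1=\sup_{\x'\s=1}\{-\Delta(\x)\}+\const
=\sup_\x\{-\x'\s-\Delta(\x)\}+\const .\]
If the gap does not depend on $\s$, the last supremum equals $\Delta_*(\s)+\const$.
Taking conjugates, $\Delta=E+\const$.
\end{proof}

By Theorem \ref{th-main}, the class of cones on which the two approximations of
\cite{lz} are dual to each other is therefore strictly larger than the class of
homogeneous cones. On $\X(U,\ell)$ both LBFs are given in closed form by
(\ref{Delta})--(\ref{Deltastar}), and so is the map in (\ref{central}). Indeed,
minimizing the sum of (\ref{split}) and (\ref{Deltastar}) in the coordinates
(\ref{coord}) shows that $\s=-\nabla\Delta(\x)$ is determined by
\begin{gather*}
\hat\rho=\frac{n_1}r,\qquad\hat v_i=\frac2{\hat u_i},\qquad\tau=\frac{n_2}{\hat t},\\
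\xi^0=\frac ar,\qquad\beta=\tau\eta^0,\qquad\zeta=-\frac{\tau z+a\circ\beta}{r}.
\end{gather*}

\end{document}
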